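\documentclass[a4paper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tot}{sum}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Preemptive Online Partitioning of Flows by Staggered Doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A flow of unknown length is to be cut online into $p$ contiguous partitions, the heaviest of which should be light. Separators are inserted only at the current position, and may be removed later. Konrad and Tonoyan showed that a deterministic algorithm can achieve competitive ratio $\frac{\ln 2}{\sqrt2-1}+O(1/p)\approx 1.673+O(1/p)$ when $p$ is a power of two.

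We give a short proof of this theorem. Our algorithm divides time into phases that grow by a factor of $\sqrt2$, and applies the familiar doubling rule to each phase separately. Its competitive ratio is at most $4(\sqrt2-1)<1.657$, with no error term, for every power of two $p\ge 8$. The analysis consists of two one-line identities and a geometric sum. With shorter phases, the same algorithm gives $\ln 4+O(\sqrt{\log p/p})$ for arbitrary $p$, which recovers the asymptotically optimal deterministic ratio known from online checkpointing.
\end{abstract}

\section{Introduction}
An online algorithm that partitions its input does not know how large the parts will eventually have to be. Preemption lets it correct early guesses by merging neighboring parts. Merging two equal parts doubles their weight, however, and so the obvious strategy is only $2$-competitive. The known ways of beating this factor for many parts use periodic schemes in which the size of a new part changes at every step. This suggests two questions:
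\begin{enumerate}
 \item How little must the obvious strategy be changed in order to beat the factor $2$?
 \item Can the resulting guarantee be read off directly from the algorithm?
\end{enumerate}

\mypara{Partitioning Sequences and Flows}
Konrad and Tonoyan \cite{kt17} studied the problem \textsc{Part} of splitting an online integer sequence into $p$ contiguous partitions with preemption, together with its continuous version \textsc{Flow}. Their main theorem gives a deterministic algorithm for \textsc{Flow} with competitive ratio
\begin{equation}\label{eq:kt}
 \frac{\ln 2}{\sqrt2-1}+O(1/p)\approx 1.673+O(1/p), \qquad\text{for $p$ a power of two.}
\end{equation}
Their proof tracks $p$ interleaved lists of weights, derives three bounds for different parameter ranges, and checks small $p$ by computer.

\mypara{Our Results}
We give a deterministic algorithm for \textsc{Flow} that is $4(\sqrt2-1)$-competitive for every power of two $p\ge8$ (\textbf{Theorem~\ref{thm:main}}). This implies (\ref{eq:kt}). The whole proof is in Section~\ref{sec:two} and uses no earlier result.

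Two supplements follow. A different choice of parameters gives ratio $\ln4+O(\sqrt{\log p/p})$ for arbitrary $p$ (\textbf{Theorem~\ref{thm:anyp}}). Also, \cite{kt17} phrases (\ref{eq:kt}) as a bound on the max-over-average ratio of one particular scheme, and we prove this form too, again for $p$ a power of two and without computer checks (\textbf{Theorem~\ref{thm:scheme}}). Asymptotic ratios as low as $\ln 4$ are already known (see the related work below). Our contribution is the simplicity of the argument.

\mypara{Techniques}
The doubling rule places equally spaced separators, and removes every second one whenever the total weight has doubled. Its weakness is that all partitions double at once. We keep the rule, but let it run on two clocks. Cut time into phases at the powers of $\sqrt2$, and divide each phase into $p/4$ equal partitions. Each time a phase has become two phases older, merge its partitions in pairs. Very old phases are absorbed into the first partition. Table~\ref{tab:example} shows the result.

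Over two phases, the weight of a newly created partition doubles. Hence the partitions of an old phase are never heavier than those of the current one, which weigh at most $(\sqrt2-1)t/(p/4)$ at time $t$. The numbers of partitions per phase form the geometric series $\frac p4+\frac p4+\frac p8+\frac p8+\dots=p$. Apart from the tail of this series, that is the entire proof.

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c|c|c|c|c|c}
phase & all older & $n-6$ & $n-5$ & $n-4$ & $n-3$ & $n-2$ & $n-1$ & $n$\\
\hline
partitions & $1$ & $1$ & $1$ & $1$ & $2$ & $2$ & $4$ & $4$\\
weight of each & $\frac{1+\sqrt2}{2}$ & $\frac12$ & $\frac1{\sqrt2}$ & $1$ & $\frac1{\sqrt2}$ & $1$ & $\frac1{\sqrt2}$ & $1$
\end{tabular}
\end{center}
\caption{The partitioning for $p=16$ as phase $n$ ends, up to scaling.\label{tab:example}}
\end{table}

\mypara{Further Related Work}
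\textsc{Flow} is the same problem as \emph{online checkpointing} with $p-1$ checkpoints under the maximum distance measure. Ahlroth, Pottonen and Schumacher \cite{aps13} analyzed the doubling rule in that setting. Bringmann, Doerr, Neumann and Sliacan \cite{bdns13} obtained ratio $1.586+O(1/p)$ for all $p$ with their algorithm \textsc{Linear}, and $\ln4+o(1)$ for $p-1$ a power of two with their algorithm \textsc{Binary}. Bar-On et al.\ \cite{bddhkrs20} showed that the optimal deterministic ratio tends to $\ln 4$.

The analysis of \textsc{Linear} is the simplest earlier proof of (\ref{eq:kt}) that we know of. It puts the $i$th checkpoint at a time proportional to $i^{\gamma}$, and reduces the problem to the intervals created during one period. It then bounds two families of differences of powers by derivatives, maximizes over the period, and chooses $\gamma=1.302$ numerically. Its constant is smaller than that of Theorem~\ref{thm:main} and larger than that of Theorem~\ref{thm:anyp}. Our proof needs none of these steps: separators are equally spaced within a phase, so merging doubles a weight exactly.

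Several ingredients come from earlier work. The need for unequal weights is pointed out in \cite{kt17,bddhkrs20}. \textsc{Binary} and the recursive scheme of \cite{bddhkrs20} are the constructions closest to ours. They also keep about half as many separators in each older geometric range of time, but their separators are geometrically spaced. Konrad and Kozma \cite{kk14} run geometrically offset copies of the doubling rule in parallel in a streaming algorithm, each copy with its own separators. Here the offsets take turns and share one budget.

\mypara{Outline}
Section~\ref{sec:prelim} defines the problems. Section~\ref{sec:flow} presents the algorithm and proves Theorems~\ref{thm:main} and~\ref{thm:anyp}. Appendix~\ref{app:scheme}, which is independent of the rest, treats the scheme of \cite{kt17}.

\section{Preliminaries}\label{sec:prelim}
We use the model of \cite{kt17}, and write $\log$ for the binary logarithm.

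\begin{definition}[\textsc{Flow}]
An integer $p\ge2$ and a warm-up time $t_0>0$ are given, and time runs continuously from $0$. An algorithm may insert a separator at the current time and may remove earlier separators, but may never hold more than $p-1$ of them. At time $t$, the separators cut $[0,t]$ into \emph{partitions}. The \emph{weight} of a partition is its length.
\end{definition}

\mypara{Competitive Ratio}
If the flow stops at time $t$, then the heaviest partition of an optimal solution has weight $t/p$. An algorithm is therefore \emph{$\rho$-competitive} if, at every time $t\ge t_0$, all its partitions have weight at most $\rho t/p$.

\mypara{Integer Sequences}
In \textsc{Part}, positive integers $w_1,w_2,\dots$ arrive one at a time, and a separator can be inserted only directly after the current one. The weight of a partition is the sum of its elements. The other rules are unchanged, and the heaviest partition is again compared with that of an optimal offline solution.

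\section{Partitioning Flows by Staggered Doubling}\label{sec:flow}

\subsection{Algorithm and Analysis for Powers of Two}\label{sec:two}
The algorithm has two positive integer parameters $m$ and $N$. For the main theorem, they will be $m=2$ and $N=p/4$. Let
$$a_j=2^{j/m}\quad(j\in\mathbb Z) \qquad\text{and}\qquad \eps=\frac{2^{1/m}-1}{N}\le 1 .$$
\emph{Phase $j$} is the interval $[a_j,a_{j+1})$, whose length is $N\eps a_j$.

\begin{algorithm}[H]
\caption{Staggered Doubling}\label{alg:sd}
\smallskip
Apply the following rules to every phase $j$. At equal times, removals precede insertions.
\begin{enumerate}
 \item \textbf{Fill.} During the phase, insert $N$ separators at distance $\eps a_j$, starting at $a_j$.
 \item \textbf{Thin.} At each of the times $a_{j+m},a_{j+2m},\dots$, remove the 2nd, 4th, 6th, \dots\ of its remaining separators.
 \item \textbf{Expire.} At time $a_{j+1}/\eps$, remove all its remaining separators.
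\end{enumerate}
\end{algorithm}

Phases that expire by time $t_0$ are skipped. This has no effect from time $t_0$ on, and leaves finitely many operations in any bounded time interval.

\mypara{Analysis}
Call a phase \emph{active} if it has begun and has not expired. During phase $n$, an active phase $j$ has been thinned $h=\lfloor (n-j)/m\rfloor$ times. It thus retains its first separator $a_j$ and every $2^h$-th one after it, which makes at most $\lceil N/2^h\rceil$ separators.

\begin{lemma}\label{lem:weight}
At every time $t\ge t_0$, every partition has weight at most $\eps t$.
\end{lemma}
\begin{proof}
Let $i,\dots,n$ be the active phases. The first partition has weight $a_i$, and $a_i\le\eps t$ since phase $i-1$ has expired. Any other partition lies within an active phase $j$. With $h$ as above, its weight is at most
\[2^h\eps a_j=\eps a_{j+hm}\le\eps a_n\le\eps t. \qedhere\]
\end{proof}

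\begin{theorem}\label{thm:main}
Let $p\ge8$ be a power of two. Algorithm~\ref{alg:sd} with $m=2$ and $N=p/4$ is a deterministic algorithm for \textsc{Flow} with competitive ratio at most $4(\sqrt2-1)<1.657$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:weight} gives the ratio $p\eps=4(\sqrt2-1)$, so we only need to count separators. Write $N=2^k$. Phase $j$ expires at time
$$a_{j+1}/\eps=(1+\sqrt2)\,2^k a_{j+1}=\tfrac12\,(a_{j+2k+3}+a_{j+2k+4}),$$
the midpoint of phase $j+2k+3$. During phase $n$, therefore, only the phases $n,n-1,\dots,n-2k-3$ hold separators, and these number at most
$$2\left(2^k+2^{k-1}+\dots+1\right)+1+1=p .$$
Two of them are never present together: the separator of phase $n-2k-3$ is removed at the midpoint of phase $n$, and since $N$ is even, one separator of phase $n$ is inserted just then. Hence at most $p-1$ separators are in place at any time.
\end{proof}

For $p\in\{2,4\}$, using no separator is $4$-competitive, which an $O(1/p)$ term absorbs. Since $1.657<\ln2/(\sqrt2-1)$, we obtain the theorem of Konrad and Tonoyan.

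\begin{corollary}
For $p$ a power of two, \textsc{Flow} admits a deterministic algorithm with competitive ratio at most $\frac{\ln2}{\sqrt2-1}+O(1/p)$.
\end{corollary}

\subsection{Extensions to Arbitrary $p$ and to Part}

\mypara{Arbitrary Number of Partitions}
A larger $m$ improves the ratio, and a cruder count removes the need for powers of two.

\begin{theorem}\label{thm:anyp}
For every $p\ge2$, \textsc{Flow} admits a deterministic algorithm with competitive ratio at most $\ln4+O(\sqrt{\log p/p})$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:sd} with $m=\lceil\sqrt{p/\log p}\,\rceil$ and $N=\lfloor (p-m\log p-3)/(2m)\rfloor$. For the finitely many $p$ with $N<1$, use no separator instead.

From $2^{1/m}-1\ge(\ln2)/m$ we get $1/\eps\le2mN\le p$. If the phases $i,\dots,n$ are active at time $t$, then $a_{i+1}>\eps t\ge a_n/p$, so their number is less than $m\log p+2$. For each $h\ge0$, at most $m$ of them have been thinned exactly $h$ times, and each of those holds at most $N/2^h+1$ separators. The total is thus at most $2mN+m\log p+2\le p-1$. By Lemma~\ref{lem:weight}, the competitive ratio is at most
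\[p\eps=2m(2^{1/m}-1)\cdot\frac{p}{2mN}=\Big(\ln4+O\Big(\frac1m\Big)\Big)\Big(1+O\Big(\frac{m\log p}{p}\Big)\Big)=\ln 4+O\Big(\sqrt{\tfrac{\log p}{p}}\Big). \qedhere\]
\end{proof}

\mypara{From Flows to Sequences}
As observed in \cite{kt17}, rounding turns an algorithm for \textsc{Flow} into one for \textsc{Part}. We include the argument, and make explicit how the rounding term depends on $p$.

\begin{corollary}
Let $p$ and the ratio $\rho$ be as in Theorem~\ref{thm:main} or Theorem~\ref{thm:anyp}. Then \textsc{Part} admits a deterministic preemptive online algorithm whose ratio is at most $\rho+p\,w_{\max}/W$ on sequences with total weight $W$ and largest element $w_{\max}$.
\end{corollary}
\begin{proof}
Let $W_i=w_1+\dots+w_i$. When $w_i$ arrives, advance the algorithm for \textsc{Flow}, with $t_0=1$, to time $W_i$. Keep a separator after $w_i$ for as long as that algorithm has one in $(W_{i-1},W_i]$. This uses at most $p-1$ separators. If $w_i,\dots,w_j$ is a final partition, then $(W_{i-1},W_{j-1}]$ contains no separator of the flow. The weight of the partition is therefore at most $\rho W/p+w_j$, while the optimum is at least $W/p$.
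\end{proof}

\appendix

\section{The Periodic Scheme of Konrad and Tonoyan}\label{app:scheme}
Nothing above depends on this appendix. Its purpose is to show that the particular scheme of \cite{kt17} can also be analyzed by hand, with one estimate that covers all list lengths.

Let $p\ge2$ be a power of two and let $\alpha=2^{1/p}$. Up to scaling, the scheme starts from the lists $S_b=\alpha^b(1,\alpha,\dots,\alpha^{p-1})$ for $0\le b<p$, called super-partitions in \cite{kt17}. In each of $p-1$ \emph{rounds}, it visits $S_0,\dots,S_{p-1}$ in order and replaces the lightest pair of entries in each list by their sum. The \emph{configuration} $X$ consists of the first $p$ entries of the concatenation $S_0S_1\cdots S_{p-1}$.

\begin{theorem}\label{thm:scheme}
For every power of two $p\ge2$, every configuration $X$ of this scheme satisfies
$$\frac{\max X}{\avg X}\le(1+\sqrt2)\,p\,(2^{1/p}-1)=\frac{\ln2}{\sqrt2-1}+O(1/p).$$
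\end{theorem}
\begin{proof}
Let $D=\sum_{i=0}^{p-1}\alpha^i=1/(\alpha-1)\le p/\ln2$. We must show that $\max X/\tot X\le(1+\sqrt2)/D$. This holds initially, when $\tot X=D$ and $\max X<2$.

Group the rounds into \emph{sweeps} that reduce the list length from $L$ to $L/2$, for $L=p,p/2,\dots,2$. Fix a sweep and a round $r\in\{0,\dots,L/2-1\}$ in it, and put
$$c=p/L,\qquad \lambda=\alpha^c=2^{1/L},\qquad \mu=\lambda^{2r}\le 2/\lambda^2,\qquad \kappa=\frac{1+\lambda}{1+\sqrt2}\le1 .$$
Up to a factor common to all lists, the round starts with
\begin{equation}\label{eq:list}
S_b=\alpha^b\big(\underbrace{1+\lambda,\ (1+\lambda)\lambda^2,\ \dots,\ (1+\lambda)\lambda^{2r-2}}_{r\text{ merged entries}},\ \mu,\ \mu\lambda,\ \dots,\ \lambda^{L-1}\big).
\end{equation}
This follows by induction. Inside the bracket, the merged entries exceed $2$ and the others do not, so $\mu$ and $\mu\lambda$ are merged next. A completed sweep leaves a geometric list with ratio $\lambda^2$.

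\mypara{The sum at the start of the round}
The lists $S_0,\dots,S_{c-1}$ have total weight $D$ and $p-cr$ entries. The other $cr$ entries of $X$ form prefixes of lists with $\alpha^b\ge\lambda$. If $r\ge1$, then every nonempty prefix of the bracket in (\ref{eq:list}) has average at least $\mu\lambda$. Indeed, the only smaller entry is $\mu$, and the first entry makes up for it, as $(1+\lambda)+\mu\ge\mu\lambda^2+\mu\ge2\mu\lambda$. So $\tot X\ge D+cr\mu\lambda^2$ for every $r\ge 0$. Since $cr=\frac{p\ln\mu}{2\ln2}\ge\frac D2\ln\mu$,
$$\frac{\tot X}{D\mu}\ \ge\ \frac1\mu+\frac{\lambda^2}{2}\ln\mu\ \ge\ \frac{\lambda^2}{2}\Big(1+\ln\frac{2}{\lambda^2}\Big)\ \ge\ \kappa .$$
The second inequality holds because its left side decreases in $\mu$ up to $\mu=2/\lambda^2$. In the third, $\kappa$ is affine in $\lambda$, and the left side is concave on $[1,\sqrt2]$, with second derivative $\ln2-2-2\ln\lambda$. It thus suffices to check the endpoints. At $\lambda=\sqrt2$ there is equality, and at $\lambda=1$ we have $\frac{1+\ln2}{2}>\frac56>\frac{2}{1+\sqrt2}$.

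\mypara{The sum during the round}
A merge changes $X$ exactly when the left entry of its pair lies in $X$, and such merges form an initial segment of the round. Such a merge in $S_b$ increases $\tot X$ by the entry previously at position $p+1$. That entry belongs to $S_b$ or a later list, so it is at least $\alpha^b\mu$. After $u\ge1$ such merges,
$$\tot X\ \ge\ \kappa D\mu+D\mu(\alpha^u-1)\ \ge\ \kappa D\mu\alpha^u .$$

\mypara{The maximum}
At the same moment, $\max X\le(1+\lambda)\mu\alpha^u$. To see this, let $S_b$ be a list that meets $X$.
\begin{itemize}
 \item If $b<u$, then its largest entry is $\alpha^b(1+\lambda)\mu$.
 \item If $b\ge u$ and $r\ge1$, then its largest entry is $\alpha^b(1+\lambda)\mu/\lambda^2$. Every list has at least $L/2$ entries, so $b<2c$ and $\alpha^b<\lambda^2$.
 \item If $b\ge u$ and $r=0$, then $b<c+u$, because $X$ began the round as $S_0\cdots S_{c-1}$ and each merge draws in one entry. The largest entry is $\alpha^b\lambda^{L-1}<2\alpha^u$.
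\end{itemize}
Hence $\max X/\tot X\le(1+\lambda)/(\kappa D)=(1+\sqrt2)/D$.
\end{proof}

\end{document}
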